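# The Cost of Learning the Averaged Environment in Federated SARSA with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated SARSA (FedSARSA) converges to the solution $\theta_\star$ of the agents' averaged equation. It reaches any precision with a sample size that does not depend on the number of states $S$. We prove that no algorithm has such a guarantee for the other standard target of federated reinforcement learning, the SARSA solution $\chi_\star$ of the *averaged environment*. Let $\kappa$ be the kernel heterogeneity times the mixing time. FedSARSA estimates $\chi_\star$ with error of order $\kappa^2$, and every algorithm using $S^\alpha$ samples, $\alpha<1$, has worst-case error of this order. This holds even if all data are pooled and every agent visits every state at comparable rates. We then locate the sample sizes at which the error falls. If the stationary laws are within a factor $1\pm u$ of uniform and heterogeneity is small, the minimax error gains one factor of $u$ at each of $S^{2/3},S^{3/4},S^{4/5},\dots$, and keeps the same order in between. The matching algorithm stitches together trajectories of different agents.

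## 1. Introduction

When agents act in different environments, a federated method needs a common target. One choice is to average the transition kernels and solve the resulting MDP. This averaged environment is the reference model of Jin et al. (2022), Wang et al. (2024) and Zhang et al. (2024). It is also the true environment when the agents' kernels are perturbations of it that average out. We call its SARSA solution $\chi_\star$.

Mangold, Berthier and Moulines (2025) average the agents' fixed-point *equations* instead. They prove that FedSARSA converges to the solution $\theta_\star$ with linear speed-up, and they observe numerically that it stays away from $\chi_\star$. Other heterogeneity biases, such as client drift, can be removed by changing the algorithm. We ask whether this one can: does their guarantee extend to $\chi_\star$, for some algorithm?

It does not, and we quantify by how much. Write $\kappa=\epsilon_p\tau$ for kernel heterogeneity times mixing time, and $a$ for the contraction constant. Our contributions are the following.

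1. **A lower bound for all algorithms.** For every $k\ge2$, an algorithm with $o(S^{1-1/(k+1)})$ samples has error at least of order $u^{k-2}\kappa^2/a$. The hard instances satisfy the assumptions of Mangold et al. (2025), and all agents have the same expected update. Since $\|\theta_\star-\chi_\star\|=O(\kappa^2/a)$, the limit of FedSARSA is an order-optimal estimate of $\chi_\star$ at every sample size $S^\alpha$, $\alpha<1$, when $u$ is constant.
2. **A matching algorithm.** For $k\ge3$, error of order $u^{k-2}\kappa^2/a$ is attained with $O(S^{1-1/k}\log S)$ samples, although almost every state is then unvisited.

Together, these results give a staircase with no step at the birthday exponent $1/2$.

| Sample size $S^\alpha$ | Order of the minimax error |
|---|---|
| $0<\alpha<2/3$ | $\kappa^2/a$ |
| $2/3<\alpha<3/4$ | $u\,\kappa^2/a$ |
| $1-\frac1k<\alpha<1-\frac1{k+1}$, $k\ge3$ | $u^{k-2}\kappa^2/a$ |

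For a projection set of constant radius, the first row is tight up to absolute constants. The other rows are tight up to factors that depend only on $k$ and $\tau$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 compares the two targets, Section 5 gives the lower bound, and Section 6 gives the algorithm. The proofs, in the appendices, are self-contained.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\|f\|_\infty=\max_s\|f(s)\|$. For a matrix indexed by states, $\|K\|_\infty$ is its largest absolute row sum. Total variation (TV) takes values in $[0,1]$. We write $\mathbb E_c$ for the uniform average over agents, and $\lesssim$ hides absolute constants.

## 2. Related Work

**Federated reinforcement learning.** *(Averaged environment.)* Jin et al. (2022) reach the averaged environment using tabular updates at every state-action pair. With trajectories and linear features, Wang et al. (2024) and Zhang et al. (2024) use it to analyze federated TD and SARSA, and their bounds contain a persistent heterogeneity term. Wang et al. also show that the bias is real for their algorithm. We know of no earlier lower bound for this target that covers all algorithms, and of no method that reduces the bias with sublinearly many samples.

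*(Other targets.)* Mangold et al. (2024) use control variates to solve the averaged TD equation, and Mangold et al. (2025) treat the averaged equation for SARSA. Labbi et al. (2026) estimate each agent's own solution. These methods do not aim at $\chi_\star$.

**Estimation with fewer samples than states.** *(Lower bounds.)* Hiding a quantity from low-order collisions by matching moments is a known technique (Raskhodnikova et al., 2009). Exponents $1-1/k$ also arise for Rényi entropy (Acharya et al., 2017). The closest results concern off-policy evaluation in bandits (Ma et al., 2022) and treatment effects with many discrete covariates (Zeng et al., 2024). Our instance embeds a one-step problem of this kind, with the additional requirement that the agents' kernels be close.

*(Upper bounds.)* Bias correction by higher-order U-statistics appears in Robins et al. (2008) and Kong and Valiant (2018). Fonteneau et al. (2013) assemble artificial trajectories from observed transitions. We combine these ideas with a perturbation series in the style of Schweitzer (1968), rearranged to change agents as rarely as possible.

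## 3. Background

**Environments.** There are $N\ge2$ agents. They share finite spaces $\mathcal S,\mathcal A$, a reward $r$ with values in $[0,1]$, a discount $\gamma\in(0,1)$ and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Actions are denoted by $b$. Agent $c$ has kernel $P^{(c)}$, and
$$\mathrm{TV}\big(P^{(c)}(\cdot|s,b),P^{(c')}(\cdot|s,b)\big)\le\epsilon_p\qquad\text{for all }c,c',s,b.$$
The averaged environment has kernel $\bar P=\mathbb E_cP^{(c)}$.

**The two targets.** The policy is $\pi_\theta(b|s)\propto\exp(\beta\phi(s,b)^\top\theta)$. For $z=(s,b,s',b')$, the SARSA update is
$$U_\theta(z)=\phi(s,b)\big(r(s,b)+\gamma\phi(s',b')^\top\theta-\phi(s,b)^\top\theta\big).$$
Under $\pi_\theta$, let $\mu^{(c)}_\theta$ and $\nu^{(c)}_\theta$ be agent $c$'s stationary laws of $s$ and $z$. Let $A^{(c)}(\theta)$ be the mean of $\phi(s,b)(\gamma\phi(s',b')-\phi(s,b))^\top$ under $\nu^{(c)}_\theta$. A bar denotes the same object in the averaged environment. Set
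$$g(\theta)=\mathbb E_c\,\nu_\theta^{(c)}U_\theta,\qquad \bar g(\theta)=\bar\nu_\theta U_\theta .$$
The targets are defined by $g(\theta_\star)=0$ and $\bar g(\chi_\star)=0$.

**Assumptions.** A1–A5 are the assumptions of Mangold et al. (2025), imposed also on the averaged environment.

- **A1.** $\|\phi(s,b)\|\le1$ for all $s,b$.
- **A2.** The symmetric parts of $A^{(c)}(\theta_\star)$ and $\bar A(\chi_\star)$ have all eigenvalues at most $-a$.
- **A3.** Both targets lie in a known compact convex set $\mathcal W$, on which $\|\theta\|\le C_{\rm proj}$. We put $G=(1+\gamma)(4C_{\rm proj}+1)+1$.
- **A4.** In each environment and for each $\theta\in\mathcal W$, any two laws of the chain $(z_h)$ are within TV distance $4^{-\lfloor h/\tau\rfloor}$ after $h$ steps.
- **A5.** $80\,G\beta|\mathcal A|\tau\le a$.

We add a coverage assumption, so that the difficulty cannot come from rarely visited states.

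- **A6.** For some $u\in(0,1/2]$ and all $c$, $s$ and $\theta\in\mathcal W$, we have $\big||\mathcal S|\,\mu^{(c)}_\theta(s)-1\big|\le u$.

**Minimax error.** Fix $N,\gamma,u$, $\epsilon_p>0$, $a\le1/4$, $C_{\rm proj}\ge1$, an integer $\tau\ge4$, and $0\le\beta\le a/(160G\tau)$. An algorithm knows everything except the kernels. Each agent follows one trajectory from a given initial state. The algorithm chooses the actions and the order in which agents move, and it sees all the data. With $n$ transitions in total, define
$$\mathcal E(n,S)=\inf_{\hat\theta}\ \sup\ \big(\mathbb E\|\hat\theta-\chi_\star\|^2\big)^{1/2}.$$
The supremum is over instances with at most $S$ states that satisfy A1–A6.

## 4. Distance Between the Two Targets

We begin with a standard consequence of A5 (compare Zou et al., 2019). In particular, it shows that both targets are unique in $\mathcal W$.

**Lemma 4.1.** *Assume A1–A5. For $\theta\in\mathcal W$,*
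$$\langle\theta-\theta_\star,g(\theta)\rangle\le-\tfrac a2\|\theta-\theta_\star\|^2,\qquad\|g(\theta)\|\le3\|\theta-\theta_\star\|.$$
*The same holds for $\bar g$ and $\chi_\star$.*

Fix $\theta\in\mathcal W$ and drop it from the notation. Let $K_c$ be agent $c$'s state kernel and $\mu_c$ its stationary law. Set
$$R_c=\sum_{t\ge0}(K_c^t-\mathbf 1\mu_c).$$
Call a family of functions $f=(f_c)$ *$F$-regular* if $\|f_c\|_\infty\le F$ and $\|f_c-f_{c'}\|_\infty\le2\epsilon_pF$ for all $c,c'$. A single function $f$, viewed as a constant family, is $\|f\|_\infty$-regular. Define
$$\Delta_{cc'}f=R_cf_c-R_{c'}f_{c'},\qquad \mathcal Tf=\mathbb E_{c,c'}(I-K_c)\Delta_{cc'}f .$$

**Lemma 4.2.** *Assume A4. Then $\|\mu_c-\mu_{c'}\|_1\le6\kappa$, and every $F$-regular $f$ satisfies*
$$\|\Delta_{cc'}f\|_\infty\le42\kappa\tau F,\qquad\|\mathcal Tf\|_\infty\le84\kappa^2F,\qquad \bar\mu\,\mathbb E_cf_c=\mathbb E_c\mu_cf_c+\bar\mu\,\mathcal Tf .$$

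From now on, $f_c(s)$ is the mean of $U_\theta(z)$ for agent $c$ given that $z$ starts at $s$. This family is $G$-regular, and the last identity reads
$$\bar g(\theta)=g(\theta)+\bar\mu\,\mathcal Tf.\tag{1}$$

**Proposition 4.3.** *Assume A1–A5. Then $\|\theta_\star-\chi_\star\|\le168\,G\kappa^2/a$.*

The three statements are proved in Appendix A. The two targets agree to first order in the heterogeneity, so the question is whether the second-order term can be learned.

## 5. Lower Bound

**Theorem 5.1.** *Let $k\ge2$, $\kappa\le au$ and $S\ge2^k/a$. If $n\le2^{-k-4}S^{1-1/(k+1)}$, then*
$$\mathcal E(n,S)\ \ge\ 10^{-4}\,\frac{\kappa^2}{a}\Big(\frac u7\Big)^{k-2}.$$
*The hard instances have one feature and two actions. All agents have the same expected update, and $\theta_\star=0$. On some of these instances, the algorithm gets the sign of $\chi_\star$ wrong with probability at least $5/12$.*

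The proof is in Appendix B. States carry hidden labels in $\{\pm1\}^k$. An agent's rate of visiting a state is affine in the label, while the next transition is biased by the label's parity. We divide this bias by the visit rate, so that it cancels exactly for each agent.

Averaging the kernels pairs one agent's visit rates with another agent's biases, and the cancellation fails. The resulting sign cannot be detected until $k+1$ samples fall in the same small block of states. Since the sign of $\chi_\star$ determines the greedy action, the algorithm cannot even tell which action the averaged environment prefers.

**Corollary 5.2.** *Let $u=1/2$, $\kappa\le a/2$ and $\alpha<1$. There is $c_\alpha>0$, depending only on $\alpha$, such that $\mathcal E(S^\alpha,S)\ge c_\alpha\kappa^2/a$ for all large $S$.*

This follows by choosing $k$ with $1-1/(k+1)>\alpha$. When $C_{\rm proj}=1$ we have $G\le11$, so the corollary matches Proposition 4.3 in $\epsilon_p$, $\tau$ and $a$ simultaneously. Control variates, extra communication and other exploration policies cannot improve this order.

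**Remark 5.3.** The obstruction comes from sampling along trajectories. If agents could be reset to arbitrary states, the server could simulate $\bar P$ by passing the current state to a random agent at each step.

## 6. A Matching Algorithm

Suppose that a trajectory segment of agent $c$ starts at a state visited by another agent. Joining the two gives a path that changes environment at that state. Such meetings are weighted by the unknown visit rates $\lambda_c=|\mathcal S|\mu_c$, which we must remove. With $\Lambda_c=\operatorname{diag}(\lambda_c)$, A6 gives
$$I=\Lambda_c\sum_{\ell\ge0}(I-\Lambda_c)^\ell.\tag{2}$$
Each power of $\Lambda_c$ will cost one more segment.

Assume $84\kappa^2<1$, and put $\mu_{\rm av}=\mathbb E_c\mu_c$. Iterating Lemma 4.2 in (1) gives $\bar g=g+\sum_{j\ge1}\mu_{\rm av}\mathcal T^jf$. Since $\mu_c(I-K_c)=0$,
$$\mu_{\rm av}\mathcal T^jf=\mathbb E\,(\mu_{\rm av}-\mu_{c_1})\,(I-K_{c_1})\Delta_{c_1c_1'}\cdots(I-K_{c_j})\Delta_{c_jc_j'}f,\tag{3}$$
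where the $2j$ agent indices are independent and uniform.

In (3), insert (2) for agent $c_i$ to the left of each $I-K_{c_i}$, and for agent $c_i'$ to its right. Let $\Psi_{j,\ell}$ be the sum of the terms whose exponents from (2) add up to $\ell$. Define
$$g_k(\theta)=g(\theta)+\sum_{j\ge1,\ \ell\ge0,\ 2j+\ell\le k-1}\Psi_{j,\ell},\qquad v=u+14\sqrt{\kappa\tau}.$$
Note that $g_2=g$.

**Lemma 6.1.** *Assume A1–A6, $k\ge3$ and $v\le3/4$. For $\theta\in\mathcal W$,*
$$\|g_k(\theta)-\bar g(\theta)\|\lesssim k\tau G\kappa^2v^{k-2}.$$

**Lemma 6.2.** *Assume A1–A6, and let $k\ge3$ and $\epsilon>0$. There are $L$ and $B$, independent of $S$ and $\theta$, with the following property. If each agent provides $km$ independent stationary segments of length $L+2$ under $\pi_\theta$, with $m\ge BS^{1-1/k}$, then an explicit estimator satisfies $\mathbb E\|\hat g_k(\theta)-g_k(\theta)\|^2\le\epsilon^2$. For $k=2$, $m\ge B$ suffices.*

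**Algorithm.** Start from any $\theta_0\in\mathcal W$. In round $t$, all agents follow $\pi_{\theta_t}$ and send $km$ segments each, separated by burn-in periods. The server then sets
$$\theta_{t+1}=\Pi_{\mathcal W}\big(\theta_t+\tfrac a{18}\,\hat g_k(\theta_t)\big).$$

**Theorem 6.3.** *There is $n_0$, independent of $S$, such that $\mathcal E(n_0,S)\lesssim G\kappa^2/a$. If $k\ge3$ and $v\le3/4$, there is $C$, independent of $S$, such that for $S\ge2$,*
$$\mathcal E\big(CS^{1-1/k}\log S,\ S\big)\ \lesssim\ k\tau G\,\frac{\kappa^2}{a}\,v^{k-2}.$$

Appendix C contains the proofs. Theorems 5.1 and 6.3 now combine into the staircase.

**Corollary 6.4.** *Suppose that $\kappa\le\min\{au,\ u^2/(784\tau)\}$. Let $\alpha\in(0,1)\setminus\{\frac23,\frac34,\frac45,\dots\}$ and $k=\max\{2,\lfloor1/(1-\alpha)\rfloor\}$. For all large $S$,*
$$\frac{\kappa^2}{a}\Big(\frac u7\Big)^{k-2}\ \lesssim\ \mathcal E(S^\alpha,S)\ \lesssim\ k\tau G\,\frac{\kappa^2}{a}\Big(\frac{3u}2\Big)^{k-2}.$$
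*For $k=2$, the factor $\tau$ can be dropped.*

Indeed, the condition on $\kappa$ gives $v\le3u/2$. Also $\alpha<1-1/(k+1)$, and $\alpha>1-1/k$ when $k\ge3$.

For $u=1/2$, both sides decay geometrically in $k$. Improving on the error $\kappa^2/a$ by a large factor $Q$ therefore takes $S^{1-\Theta(1/\log Q)}$ samples as $S\to\infty$.

## 7. Conclusion and Discussion

Convergence to arbitrary precision, at a cost independent of the state space, is possible for the averaged equation and impossible for the averaged environment. The change of target made by Mangold et al. (2025) is thus necessary. Their limit point already approximates $\chi_\star$ to the best order available at such a cost.

Some gaps remain. For $k\ge3$, our bounds differ by a factor $\tau G$, besides constants depending on $k$. We do not determine the error at the critical exponents, or when $u$ is much smaller than $\sqrt{\kappa\tau}$. Finally, the stitching algorithm shares raw trajectories and has large constants. Its purpose is to show that the exponents in the lower bound are exact.

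## Appendix A. Technical Results on Markov Chains

Let $K$ be a kernel that satisfies the mixing bound of A4, with stationary law $\mu$. This covers both the chain of tuples $z$ and the chain of states. The matrix $R=\sum_{t\ge0}(K^t-\mathbf1\mu)$ satisfies
$$\|R\|_\infty\le2\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}\le3\tau,\qquad (I-K)R=R(I-K)=I-\mathbf1\mu,\qquad\mu R=0,\qquad R\mathbf1=0 .$$
If $\mu'$ is stationary for another kernel $K'$, then $\mu'-\mu=\mu'(K'-K)R$. Hence
$$\|\mu'-\mu\|_1\le3\tau\|K'-K\|_\infty.\tag{4}$$

**Proof of Lemma 4.1.** Since $g(\theta_\star)=0$,
$$g(\theta)=\mathbb E_cA^{(c)}(\theta_\star)(\theta-\theta_\star)+\mathbb E_c\big(\nu^{(c)}_\theta-\nu^{(c)}_{\theta_\star}\big)U_\theta .$$
Each softmax probability is $\beta$-Lipschitz in $\theta$. The two tuple kernels therefore differ by at most $\beta|\mathcal A|\|\theta-\theta_\star\|$ in $\|\cdot\|_\infty$. By (4), $\|U_\theta\|\le G$ and A5, the second term has norm at most
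$$3G\beta|\mathcal A|\tau\|\theta-\theta_\star\|\le\tfrac a2\|\theta-\theta_\star\|.$$
Both claims follow from A2 and $a\le\|A^{(c)}(\theta_\star)\|_{\rm op}\le2$. The argument for $\bar g$ is the same. ∎

**Proof of Lemma 4.2.** We have $\|K_c-K_{c'}\|_\infty\le2\epsilon_p$, so (4) gives $\|\mu_c-\mu_{c'}\|_1\le6\kappa$.

Put $h_c=R_cf_c$, so that $\|h_c\|_\infty\le3\tau F$. Applying $R_c$ to
$$(I-K_c)h_{c'}=f_{c'}-\mu_{c'}f_{c'}-(K_c-K_{c'})h_{c'}$$
and using $\mu_{c'}h_{c'}=0$ yields
$$h_c-h_{c'}=R_c(f_c-f_{c'})+R_c(K_c-K_{c'})h_{c'}-(\mu_c-\mu_{c'})h_{c'} .$$
The norm of the right-hand side is at most $6\kappa F+18\kappa\tau F+18\kappa\tau F\le42\kappa\tau F$.

The averaged environment has state kernel $\bar K=\mathbb E_cK_c$. Therefore
$$\mathcal Tf=\mathbb E_c(I-K_c)h_c-(I-\bar K)\mathbb E_ch_c=\mathbb E_c(\bar K-K_c)(h_c-h_1).$$
The last expression has norm at most $2\epsilon_p\cdot42\kappa\tau F=84\kappa^2F$. To obtain the identity, apply $\bar\mu$ to the middle expression and use $(I-K_c)h_c=f_c-\mu_cf_c$. ∎

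**Proof of Proposition 4.3.** By (1) at $\theta=\chi_\star$, we have $\|g(\chi_\star)\|\le84G\kappa^2$. Lemma 4.1 gives $\frac a2\|\chi_\star-\theta_\star\|\le\|g(\chi_\star)\|$. ∎

## Appendix B. Proof of the Lower Bound — Theorem 5.1

### B.1 Construction

Set
$$q=\frac1{\lfloor1/(4a)\rfloor},\qquad M=\Big\lfloor\frac{qS}{2^{k+1}}\Big\rfloor,\qquad D=\frac{2^kM}q,\qquad p=\frac2\tau,\qquad\delta=\frac\kappa{12q},\qquad\zeta=\frac u{2k}.$$
Then $4a\le q\le8a$, $M\ge qS/2^{k+2}$ and $\delta\le u/48$.

**States.** There are $D$ *input* states and $D$ *output* states, so $|\mathcal S|=2D\le S$. Among the output states, $qD/2$ have $y=1$ and $qD/2$ have $y=-1$. All other states have $y=0$. Among the input states, $qD$ are *active*. They are indexed by $(j,w)$, where $j\in\{1,\dots,M\}$ is a *block* and $w\in\{\pm1\}^k$.

**Hidden parameters.** An instance is specified by a sign $\sigma$ and vectors $\xi_1,\dots,\xi_M\in\{\pm1\}^k$. The label of $(j,w)$ is the coordinatewise product $\omega=w\odot\xi_j$. Every block thus contains each label exactly once.

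Give type $e_c=1$ to $\lfloor N/2\rfloor$ agents and type $e_c=-1$ to as many. If $N$ is odd, the remaining agent has type $0$. For an active state $s$ with label $\omega$, define
$$\lambda_c(s)=1+\zeta\sum_{i=3}^k\omega_i+e_c\delta(\omega_1+\omega_2),\qquad\psi(s)=\frac\sigma2\prod_{i=1}^k\omega_i .$$
On the other input states, let $\lambda_c=1$ and $\psi=0$. Then $|\lambda_c-1|\le u$. Summing over input states gives $\sum_s\lambda_c(s)=D$ and $\sum_s\psi(s)=0$.

**Kernels.** Transitions ignore the action. Agent $c$ makes one of three mutually exclusive moves.

- *Refresh.* From any state, with probability $p$, it draws an input state $s'$ with law $\lambda_c(s')/D$.
- *Exit.* From an input state $s$, with probability $p$, it draws an output state $o$ with law $\big(1+y(o)\psi(s)/\lambda_c(s)\big)/D$.
- Otherwise, it stays where it is.

These are valid laws because $2p\le1$ and $|\psi|\le1/2\le\lambda_c$. The averaged kernel has the same form, with $\lambda_c$ replaced by $\bar\lambda=\mathbb E_c\lambda_c$ in the refresh, and $1/\lambda_c$ replaced by $\mathbb E_c[1/\lambda_c]$ in the exit.

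**Features and rewards.** The actions are $b=\pm1$. We take
$$\phi(s,b)=b\,|y(s)|,\qquad r(s,b)=\frac{1+b\,y(s)}2,\qquad\mathcal W=[-1,1].$$

### B.2 Verification of the assumptions

A1 and A5 are immediate.

**Heterogeneity.** We have $|\lambda_c-\lambda_{c'}|\le4\delta$ and $|1/\lambda_c-1/\lambda_{c'}|\le16\delta$. In TV, the refresh laws therefore differ by at most $2q\delta$ and the exit laws by at most $4q\delta$. The kernels differ by at most $6pq\delta=\epsilon_p$.

**Mixing.** In each environment, including the averaged one, two copies of the chain can be coupled at their first common refresh. After $\tau$ steps, the laws of the tuple differ by at most $(1-p)^{\tau-1}\le e^{-3/2}<1/4$. Submultiplicativity gives A4.

**Coverage.** The balance equations give $\mu_c(s)=\lambda_c(s)/(2D)$ on input states. On output states they give
$$\mu_c(o)=\frac1D\Big(\frac12+y(o)\sum_s\mu_c(s)\frac{\psi(s)}{\lambda_c(s)}\Big)=\frac1{2D}.$$
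So A6 holds, $\mu_c(y)=0$ and $\mu_c(|y|)=q/2$. The same equations in the averaged environment give $\bar\mu(|y|)=q/2$ and
$$\bar\mu(y)=\frac{\sigma q^2}4\,\mathbb E_\omega\Big[\omega_1\cdots\omega_k\ \bar\lambda\ \mathbb E_c\frac1{\lambda_c}\Big],\tag{5}$$
where $\omega$ is uniform on $\{\pm1\}^k$.

**Fixed points.** Where $y\ne0$, the action has mean $t=\tanh(\beta\theta)$. From such a state, the next state has $y\neq0$ with probability $1-p$. In any of these environments, with stationary law $\mu$, the expected update is therefore
$$\frac{\mu(y)}2-\frac q2\,\Gamma(\theta),\qquad\Gamma(\theta)=\big(1-\gamma(1-p)t^2\big)\theta-\frac t2 ,$$
and $A(\theta)=-\frac q2(1-\gamma(1-p)t^2)$.

Since $\beta\le1/100$, we have $A(\theta)\le-q/4\le-a$ on $\mathcal W$. Moreover, $\Gamma$ is odd and continuous, with $\theta/2\le\Gamma(\theta)\le\theta$ on $[0,1]$. As $|\mu(y)|\le q/2$, there is a root in $\mathcal W$. This proves A2 and A3. It also shows that all agents have the same expected update, that $\theta_\star=0$, and that
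$$\operatorname{sign}\chi_\star=\operatorname{sign}\bar\mu(y),\qquad|\chi_\star|\ge|\bar\mu(y)|/q .\tag{6}$$

### B.3 Size of $\chi_\star$

Let $x=\delta(\omega_1+\omega_2)$ and $c_N=2\lfloor N/2\rfloor/N\ge2/3$. On active states, $\bar\lambda=1+\zeta\sum_{i\ge3}\omega_i$ and
$$\bar\lambda\,\mathbb E_c\frac1{\lambda_c}=1+c_N\frac{x^2}{\bar\lambda^2-x^2}.$$
Multiplying by $\omega_1\omega_2$ and averaging over these two signs gives $c_NJ(\bar\lambda)$, where
$$J(\lambda)=\frac{2\delta^2}{\lambda^2-4\delta^2}=2\delta^2\sum_{i\ge0}(2\delta)^{2i}\lambda^{-2-2i}.$$

For a uniform sign $\omega_i$ and $V_i$ uniform on $[-1,1]$, we have $\mathbb E[\omega_iJ(\lambda+\zeta\omega_i)]=\zeta\,\mathbb EJ'(\lambda+\zeta V_i)$. Applying this $k-2$ times gives
$$\mathbb E\big[\omega_3\cdots\omega_kJ(\bar\lambda)\big]=\zeta^{k-2}\,\mathbb EJ^{(k-2)}\Big(1+\zeta\sum_{i\ge3}V_i\Big).$$
The argument of $J^{(k-2)}$ lies in $[3/4,5/4]$. All terms of the differentiated series have sign $(-1)^k$, and the first has absolute value at least $2\delta^2(k-1)!\,(4/5)^k$.

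We also have $(k-1)!/k^{k-2}\ge e^{-(k-2)}$. Indeed, the left side equals $1$ at $k=2$, and its successive ratios are $(k/(k+1))^{k-1}\ge1/e$. Substituting in (5),
$$|\bar\mu(y)|\ \ge\ \frac{q^2}4\cdot\frac23\cdot2\delta^2\cdot\frac{16}{25}\Big(\frac{2u}{5e}\Big)^{k-2}\ \ge\ \frac{\kappa^2}{675}\Big(\frac u7\Big)^{k-2}.$$
By (6) and $q\le8a$,
$$\operatorname{sign}\chi_\star=(-1)^k\sigma,\qquad|\chi_\star|\ge\frac{\kappa^2}{5400\,a}\Big(\frac u7\Big)^{k-2}.\tag{7}$$

### B.4 The sign is hidden

Draw $\sigma,\xi_1,\dots,\xi_M$ independently and uniformly. For each of the three types, give the algorithm $n$ independent input-output pairs $(s,o)$ with law
$$\big(\lambda_c(s)+y(o)\psi(s)\big)/D^2.\tag{8}$$
These pairs suffice to simulate the whole interaction when all agents start at a fixed output state. The choice between refreshing, exiting and staying does not depend on the instance. A refresh takes a new pair of the agent's type and moves to $s$. If an exit follows, it moves to $o$. It is thus enough to consider estimators based on the $3n$ pairs.

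Whatever the instance, each pair falls in any given block with probability $q/M$. Pairs outside the blocks carry no information. Condition on the block of every pair, and suppose that no block contains more than $k$ pairs. Given $\sigma$, different blocks are independent, since the $\xi_j$ are.

By (8), the likelihood of the pairs in block $j$ is a product of at most $k$ factors, each of the form
$$(\text{an affine function of }\xi_j)+(\text{a constant})\cdot\sigma\prod_{i=1}^k\xi_{j,i}.$$
Expand this product. A term that depends on $\sigma$ uses the second summand an odd number of times. It is therefore $\sigma\prod_i\xi_{j,i}$ times a polynomial of degree at most $k-1$ in $\xi_j$, and its mean over $\xi_j$ is zero. Hence the conditional law of the data does not depend on $\sigma$.

The assumption on $n$ gives $3nq\le M^{k/(k+1)}$. The probability that some block contains $k+1$ pairs is then at most
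$$M\binom{3n}{k+1}\Big(\frac qM\Big)^{k+1}\le\frac{(3nq)^{k+1}}{(k+1)!\,M^k}\le\frac16 .$$
It follows that $\mathbb P(\hat\theta\chi_\star\le0)\ge\frac56\cdot\frac12=\frac5{12}$ on average over instances, and therefore on some instance. On that event, $|\hat\theta-\chi_\star|\ge|\chi_\star|$. The theorem follows from (7) and $\sqrt{5/12}/5400>10^{-4}$. ∎

## Appendix C. Proofs for the Algorithm — Lemmas 6.1 and 6.2, and Theorem 6.3

### C.1 Proof of Lemma 6.1

Put $\rho=14\sqrt{\kappa\tau}$, so that $v=u+\rho$. The condition $v\le3/4$ implies $84\kappa^2<1$. We use Lemma 4.2 together with
$$\|\mu_{\rm av}-\mu_c\|_1\le6\kappa,\qquad\|\Lambda_c(I-\Lambda_c)^\ell\|_\infty\le\tfrac32u^\ell,\qquad\|I-K_c\|_\infty\le2 .$$
Apart from powers of $u$, each of the $j$ groups of factors in (3) contributes at most $(3/2)^2\cdot2\cdot42\kappa\tau\le\rho^2$. Counting the ways to split $\ell$ among $2j$ places gives
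$$\|\Psi_{j,\ell}\|\le6\kappa G\binom{\ell+2j-1}{2j-1}u^\ell\rho^{2j}.$$

The difference $\bar g-g_k$ is the sum of the $\Psi_{j,\ell}$ with $i=2j+\ell\ge k$. For fixed $i$, the binomial theorem gives
$$\sum_{j\ge1}\binom{i-1}{2j-1}u^{i-2j}\rho^{2j}\le\rho\,(v^{i-1}-u^{i-1})\le(i-1)\rho^2v^{i-2}.$$
Finally, $\sum_{i\ge k}(i-1)v^{i-2}\le7kv^{k-2}$ for $v\le3/4$ and $k\ge3$. Thus $\|\bar g-g_k\|\le42\,k\,G\kappa\rho^2v^{k-2}$, which is the claim. ∎

### C.2 Proof of Lemma 6.2

**Truncation.** Replace each $R_c$ by $R_c^L=\sum_{t<L}(K_c^t-K_c^L)$. By A4,
$$\|R^L_c-R_c\|_\infty\le(2L+3\tau)4^{-\lfloor L/\tau\rfloor}.$$
Now $g_k$ is a finite sum of products whose factors are bounded independently of $S$. We can therefore choose $L$, independent of $S$ and $\theta$, so that the replacement changes $g_k$ by at most $\epsilon/2$.

After expansion, the truncated $g_k$ is a linear combination of the terms $\mu_cf_c$ and of terms
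$$\mu_{c_0}\prod_{i=1}^j\Big(\Lambda_{c_i}^{l_i}\,K_{c_i}^{\iota_i}\,\Lambda_{c_i'}^{l_i'}\,K_{d_i}^{t_i}\Big)f_{d_j},\tag{9}$$
where
$$l_i,l_i'\ge1,\qquad\sum_i(l_i+l_i')\le k-1,\qquad\iota_i\in\{0,1\},\qquad d_i\in\{c_i,c_i'\},\qquad0\le t_i\le L.$$
The coefficients are known. Their total absolute value depends only on $k,L,N$.

**An unbiased estimate of (9).** Use $\varrho=1+\sum_i(l_i+l_i')\le k$ independent stationary segments. Put a cursor at the start of a segment of agent $c_0$, set a weight to $1$, and read (9) from left to right.

- For a factor $\Lambda_c$, take a new segment of agent $c$. Multiply the weight by $|\mathcal S|$ if this segment starts at the cursor's state, and by $0$ otherwise.
- For $K_{c_i}^{\iota_i}$, move the cursor to position $\iota_i$ of the last segment taken for $\Lambda_{c_i}^{l_i}$.
- For $K_{d_i}^{t_i}$, advance $t_i$ steps along that same segment if $d_i=c_i$. Otherwise, move to position $t_i$ of the last segment taken for $\Lambda_{c_i'}^{l_i'}$.

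Let $H$ be the final weight times $U_\theta(z)$, where $z$ is the tuple starting at the cursor.

When the cursor is at $s$, a new multiplier has conditional mean $\lambda_c(s)$. Given that the multiplier is nonzero, the new segment is a fresh trajectory of agent $c$ from $s$. The cursor only advances along transitions that have not yet been examined. By the Markov property, $\mathbb EH$ equals (9). The term $\mu_cf_c$ is the case $\varrho=1$.

**Variance.** Assign a separate group of $m$ segments to each of the $\varrho$ roles, and average $H$ over all $m^\varrho$ choices. Two choices with no common segment are independent.

Suppose that two choices share exactly $i\ge1$ segments. Their equality constraints form a connected graph on $2\varrho-i$ segments, and each constraint equates the states at two fixed positions. Reveal the segments along a spanning tree of this graph. By stationarity and A6, each new segment meets its constraint with conditional probability at most $2/|\mathcal S|$. The two values $H,H'$ therefore satisfy
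$$\mathbb E\|H\|\|H'\|\le G^2|\mathcal S|^{2\varrho-2}\big(2/|\mathcal S|\big)^{2\varrho-i-1}\le4^kG^2S^{i-1}.$$

A given set of $i$ roles is shared by at most a fraction $m^{-i}$ of the pairs of choices. Summing over the at most $2^k$ sets of roles, the variance of the average is at most
$$8^kG^2\max_{1\le i\le\varrho}\frac{S^{i-1}}{m^i}.$$
This is at most $8^kG^2/B$ when $m\ge BS^{1-1/k}$ and $B\ge1$. For $k=2$, only $\varrho=1$ occurs, and $m\ge B$ suffices.

Let $\hat g_k$ be the corresponding linear combination of these averages. For $B$ large enough, independent of $S$, its standard deviation is at most $\epsilon/2$. ∎

### C.3 Proof of Theorem 6.3

Take $\epsilon=G\kappa^2$ for $k=2$, and $\epsilon=k\tau G\kappa^2v^{k-2}$ for $k\ge3$. Suppose first that, given $\theta_t$, the segments of round $t$ are independent and stationary. Lemma 6.2, combined with (1) for $k=2$ and with Lemma 6.1 for $k\ge3$, gives
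$$\big(\mathbb E\|\hat g_k(\theta_t)-\bar g(\theta_t)\|^2\big)^{1/2}\lesssim\epsilon .$$

With $\eta=a/18$, Lemma 4.1 gives, for $\theta\in\mathcal W$,
$$\|\theta+\eta\bar g(\theta)-\chi_\star\|^2\le(1-\eta a+9\eta^2)\|\theta-\chi_\star\|^2\le(1-\eta a/4)^2\|\theta-\chi_\star\|^2 .$$
Projection does not increase the distance to $\chi_\star$. By Minkowski's inequality and induction,
$$\big(\mathbb E\|\theta_T-\chi_\star\|^2\big)^{1/2}\lesssim(1-\eta a/4)^TC_{\rm proj}+\epsilon/a .$$
Choose $T$, independent of $S$, so that the first term is at most $\epsilon/a$.

On real trajectories, discard $\tau\lceil\log_2m\rceil$ transitions before each segment. By A4, given the past, the segment is within TV distance $m^{-2}$ of a stationary one. The whole run can therefore be coupled with the ideal run, except with probability $TNk/m$. This adds at most $4C_{\rm proj}^2TNk/m$ to the mean squared error, which is below $\epsilon^2/a^2$ after enlarging $B$.

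The total number of transitions is $O\big(TNkm(L+\tau\log m)\big)$. Taking $m=\lceil B\rceil$ for $k=2$, and $m=\lceil BS^{1-1/k}\rceil$ for $k\ge3$, proves both statements. ∎
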